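\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Ed}{\mathbf E_d}
\newcommand{\m}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Phase transition curve in perturbed directed ERGMs]{On the phase transition curve in directed exponential random graph models with small additional interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To the directed exponential random graph model of edges and outward stars we add the densities of finitely many arbitrary loopless digraphs. Their coefficients may have either sign, and are bounded by a small constant independent of the number $n$ of nodes. Near each noncritical point of the phase diagram, including the points of the transition curve, we find the normalization constant and the edge and star variances up to a factor $1+o(1)$, uniformly in all parameters. On the curve, one added digraph with edges leaving at least two of its vertices produces phase coexistence above an explicit threshold of order $n^{-1}$. At the perturbed critical point, for coefficients tending to zero, we find a threshold of order $n^{-1/2}$ and compute the variances below it. The variance formulas of Aristoff and Zhu are the case of zero coefficients.
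\end{abstract}

\maketitle

\section{Introduction}

An exponential random graph model (ERGM) weights a network by the exponential of a linear combination of subgraph counts. The means and covariances of the counts are derivatives of the logarithm of the normalization constant. For dense undirected graphs the leading term of this logarithm, the free energy, was identified by Chatterjee and Diaconis~\cite{CD}. Radin and Yin~\cite{RY} found in it a first order transition curve ending at a critical point. Quantitative versions of the free energy formula~\cite{CDe,El} leave an error of a power of $n$ in the logarithm, which is too large to determine variances.

Fluctuations have since been studied in detail for undirected models with nonnegative interactions. Mukherjee and Xu~\cite{MX} treated the two-star model. Gaussian limits for general subgraphs are proved in~\cite{FLSZ,Wi,MW}, and critical limits by Liu, Shao, Shi and Xu~\cite{LSSX} and by Miao and Zhao~\cite{MZ}. In these works there are finitely many phases, each close to an Erd\H{o}s--R\'enyi graph.

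Directed models can behave differently. Aristoff and Zhu~\cite{AZ} solved the model of edges and outward $p$-stars. They obtained the free energy with error $O(n^{-1}\log n)$. Their main theorem \cite[Theorem 4]{AZ} gives the asymptotic variance of the edge density, which has order $n^{-2}$ off the transition curve, $n^{-1}$ on it, and $n^{-3/2}$ at the critical point. The proof depends on the independence of the rows of the adjacency matrix. Similarly, the fluctuation results of Yin and Zhu~\cite{YZ} for the reciprocity model depend on the independence of pairs of opposite edges. The extension to more general directed ERGMs is posed as an open problem in~\cite{AZ}.

We carry out this extension for arbitrary additional digraphs with small coefficients of either sign. Inward stars, reciprocal edges, and cyclic and transitive triangles are all allowed. Away from the critical point our formulas are uniform in the coefficients. They therefore cover both fixed models with dependent rows and the whole passage from such models to that of~\cite{AZ}.

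The coefficients must be small, and we say nothing about strong interactions or undirected graphs. At the critical point we obtain less than elsewhere: the coefficients tend to zero, and the cases listed after Theorem~\ref{critical} remain open.

\subsection{The model}
Fix an integer $p\ge2$. As in~\cite{AZ}, a directed graph on $n$ nodes is a matrix $X\in\{0,1\}^{n\times n}$, with loops permitted. Put $d_i=\sum_jX_{ij}$ and $u_i=d_i/n$. The edge and outward star densities are
\[
e(X)=n^{-1}\sum_iu_i,\qquad s(X)=n^{-1}\sum_iu_i^p .
\]
Fix digraphs $H_1,\dots,H_r$ without loops or parallel edges, each having between $1$ and $b$ edges. Opposite edges are allowed. Write
\[
t(H,X)=n^{-|V(H)|}\sum_{f:V(H)\to\{1,\dots,n\}}\ \prod_{(v,v')\in E(H)}X_{f(v)f(v')} .
\]
For $\lambda=(\beta,\theta)\in\mathbb R^2\times\mathbb R^r$, the model is
\begin{equation}\label{model}
\begin{split}
\mathbb P_n(X)&=Z_n(\lambda)^{-1}\exp\left[n^2\big(\beta_1e(X)+\beta_2s(X)\big)+S(X)\right],\\
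S(X)&=n^2\sum_{j=1}^r\theta_j\,t(H_j,X).
\end{split}
\end{equation}
Let $\psi_n=n^{-2}\log Z_n$ and $|\theta|=\sum_j|\theta_j|$. If $T$ is the vector of the $r+2$ densities and $\nabla$ is the gradient in $\lambda$, then
\[
\nabla\psi_n=\E_nT,\qquad \nabla^2\psi_n=n^2\Cov_n(T).
\]
The model of~\cite{AZ} is $\theta=0$.

\subsection{Phase coexistence}
When $\theta=0$ and $\beta$ is on the curve, each node chooses a low or a high out-degree independently. All $2^n$ patterns have the same free energy, and the edge density concentrates by the law of large numbers. This explains the absence of phase coexistence observed in~\cite{AZ}.

It also makes the perturbation singular. The patterns carry entropy of order $n$, while $S$ separates them by amounts of order $n^2|\theta|$. However small a fixed $\theta$ is, the second effect eventually dominates. We show that the patterns follow a Curie--Weiss type law, and we compute its exponent with error $o(1)$. Attraction can then restore coexistence, in the sense that $\Var_n(e)$ does not tend to zero. Repulsion produces every order of variance between $n^{-1}$ and $n^{-2}$.

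\subsection{Methods}
We first condition on the out-degrees. The conditional expectation of $e^S$ has no complex zeros for small $\theta$. The induction proving this is adapted from Barvinok~\cite{Ba}, and from Barvinok and Sober\'on~\cite{BS}, who allow prescribed multiplicities. We convert the resulting bounds into an expansion in $1/n$ by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTV}. Here it has to be applied both in $1/n$ and in the empirical law of the out-degrees. What remains is a mean field system of $n$ particles at inverse temperature $n$. We expand it around a self-consistent product measure, an idea familiar from Ellis and Newman~\cite{EN} and Bolthausen~\cite{Bo}.

Section~\ref{results} contains the theorems, Section~\ref{estimates} the estimates behind them, and Section~\ref{proofs} the proofs.

\section{Notation and results}\label{results}

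We write $a_n\sim b_n$ if $a_n/b_n\to1$. Positive constants $c,C$ may change from line to line. Let
\[
\ell(x)=\beta_1x+\beta_2x^p+\mathcal S(x),\qquad \mathcal S(x)=-x\log x-(1-x)\log(1-x).
\]
We use the following facts from~\cite{RY} and \cite[Theorem 2, Proposition 13]{AZ}. The transition curve ends at the critical point
\[
\beta^c=\left(\log(p-1)-\frac p{p-1},\ \frac{p^{p-1}}{(p-1)^p}\right).
\]
Below, both ``on the curve'' and ``off the curve'' exclude $\beta^c$. Off the curve $\ell$ has one global maximizer, and on the curve it has two. These lie in $(0,1)$, and $\ell''<0$ at each of them. At $\beta^c$ the only global maximizer is $x^c=(p-1)/p$, where
\begin{equation}\label{flat}
\ell'=\ell''=\ell'''=0,\qquad \ell^{(4)}=-24c_4,\qquad c_4:=\frac{p^5}{24(p-1)^2}.
\end{equation}

Let $\Ed$ denote the average over all matrices with row sums $d=(d_1,\dots,d_n)$. Then
\begin{equation}\label{degrees}
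Z_n=\sum_d\Big(\prod_{i=1}^nw(u_i)\Big)\Ed e^S,\qquad w(u)=\binom n{nu}e^{n(\beta_1u+\beta_2u^p)} .
\end{equation}
Let $\mathcal H$ be the Hilbert space of sequences $\m=(m_j)_{j\ge1}$ with $\|\m\|^2=\sum_j4^{-j}|m_j|^2<\infty$. Put
\[
\varphi(x)=(x,x^2,\dots),\qquad \m(\mu)=\int\varphi\,d\mu,\qquad \bar\varphi=n^{-1}\sum_i\varphi(u_i).
\]
Here $\mu$ always denotes a probability measure on $[0,1]$, so $\|\m(\mu)\|<1$. With $o(v)$ the out-degree of $v$ in $H$ and $m_0=1$, define
\[
\Pi_H(\m)=\prod_{v\in V(H)}m_{o(v)} .
\]
The letter $D$ denotes the derivative in $\m$. The first theorem reduces the model to its out-degrees.

\begin{theorem}\label{reduction}
There are $\eps_0>0$, depending only on $H_1,\dots,H_r$, and functions $\Phi_0,\Phi_1,\dots$, holomorphic for $|\theta|<\eps_0$, $\|\m\|<2$ and real at real points, with
\[
|\Phi_j(\theta,\m)|\le C_j|\theta|,\qquad \Phi_0(\theta,\m)=\sum_{j=1}^r\theta_j\Pi_{H_j}(\m)+O(|\theta|^2),
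\]
such that for every $N$, uniformly in $d$ and $|\theta|<\eps_0$,
\begin{equation}\label{expansion}
n^{-2}\log\Ed e^S=\sum_{j<N}n^{-j}\Phi_j(\theta,\bar\varphi)+O(|\theta|n^{-N}).
\end{equation}
Consequently, for every $\beta$ and all real $\theta$ with $|\theta|<\eps_0$,
\[
\psi_n(\beta,\theta)=\max_\mu\Big\{\int\ell\,d\mu+\Phi_0(\theta,\m(\mu))\Big\}+O(n^{-1}\log n).
\]
\end{theorem}

By Cauchy's estimates, each derivative of $\Phi_j$ in $\m$ is $O(|\theta|)$ on $\|\m\|\le1$. We often omit the argument $\theta$.

Now fix $\beta^0$ on the curve. Let $x_1^*<x_2^*$ be the maximizers of $\ell$ at $\beta^0$, and let $\Delta=x_2^*-x_1^*$. For $a\in[0,1]$ put $a_1=1-a$ and $a_2=a$, and consider the equations
\begin{equation}\label{saddle}
\begin{gathered}
\ell'(x_\sigma)+V'(x_\sigma)=0\quad(\sigma=1,2),\\
\text{where}\quad V(u)=D\Phi_0(\m)\varphi(u),\quad \m=a_1\varphi(x_1)+a_2\varphi(x_2).
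\end{gathered}
\end{equation}
At $\theta=0$ they read $\ell'(x_\sigma)=0$. By the implicit function theorem they have a unique solution near $(x_1^*,x_2^*)$, analytic in $(a,\lambda)$ near $[0,1]\times\{(\beta^0,0)\}$. With $\kappa_\sigma=|(\ell+V)''(x_\sigma)|$, set
\begin{equation}\label{F01}
\begin{split}
F_0(a,\lambda)&=\sum_\sigma a_\sigma\ell(x_\sigma)+\Phi_0(\m),\\
F_1(a,\lambda)&=\Phi_1(\m)-\frac12\sum_\sigma a_\sigma\log\big(x_\sigma(1-x_\sigma)\kappa_\sigma\big).
\end{split}
\end{equation}
A third analytic function $F_2$ is defined by the Gaussian integral~\eqref{F2}. If $\beta^0$ is off the curve, we use the same definitions with only $\sigma=1$ and $a=0$.

\begin{theorem}\label{normalization}
For each $\beta^0\ne\beta^c$ there is a neighborhood $\mathcal U$ of $(\beta^0,0)$ in $\mathbb R^{r+2}$ such that, uniformly for $\lambda\in\mathcal U$,
\begin{equation}\label{Zsum}
Z_n(\lambda)=(1+o(1))\sum_k\binom nk\exp\left[n^2F_0(\tfrac kn,\lambda)+nF_1(\tfrac kn,\lambda)+F_2(\tfrac kn,\lambda)\right].
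\end{equation}
The sum is over $0\le k\le n$ if $\beta^0$ is on the curve, and consists of the term $k=0$ otherwise.
\end{theorem}

Thus $\psi_n$ is determined with error $o(n^{-2})$. Let $\pi_n$ be the probability law proportional to the terms of~\eqref{Zsum}, let $K$ have this law, and put $A=K/n$. The proof shows that $K$ represents the number of nodes of high out-degree. Our main theorem is the following.

\begin{theorem}\label{main}
For each $\beta^0\ne\beta^c$ the neighborhood $\mathcal U$ can be chosen so that, uniformly for $\lambda\in\mathcal U$,
\[
\nabla\psi_n=\E_{\pi_n}\nabla F_0(A,\lambda)+o(1)
\]
and
\[
\nabla^2\psi_n=n^2\Cov_{\pi_n}\big(\nabla F_0(A,\lambda)\big)+\E_{\pi_n}\nabla^2F_0(A,\lambda)+o(1+\Var_{\pi_n}K).
\]
In the entries $\partial_{\beta_i}\partial_{\beta_j}\psi_n$, the sum of the two main terms lies between positive constant multiples of $1+\Var_{\pi_n}K$. For these entries the error is therefore a factor $1+o(1)$.
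\end{theorem}

When $\theta=0$ and $\beta=\beta^0$ is on the curve, $\pi_n$ is binomial with parameter $1-\alpha+O(1/n)$, where $\alpha$ is the weight in \cite[Theorem 7]{AZ}. So Theorem~\ref{main} contains the noncritical cases of \cite[Theorems 4--6]{AZ}.

For $\theta\neq0$ the behavior on the curve is governed by the polynomials
\[
P_H(a)=\prod_{v\in V(H)}\left((1-a)(x_1^*)^{o(v)}+a(x_2^*)^{o(v)}\right).
\]
If at least two vertices of $H$ have positive out-degree, then $P_H''>0$ on $[0,1]$. Up to isolated vertices, this excludes only the outward stars, the single edge among them. A perturbation moves the transition, so we look at the peak of the variance as $\beta_1$ varies.

\begin{theorem}\label{threshold}
Let $\beta^0$ be on the curve, let $r=1$, and suppose that at least two vertices of $H=H_1$ have positive out-degree. Put
\[
\omega_c=\Big(\max_{0\le a\le1}a(1-a)P_H''(a)\Big)^{-1}.
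\]
For each $\eta\in(0,\omega_c)$ there are positive $\rho,\eps_1,c,C,n_0$ such that, for $n\ge n_0$, the quantity
\[
\mathcal V_n(\theta)=\max\left\{\Var_n(e):\ |\beta_1-\beta_1^0|\le\rho,\ \beta_2=\beta_2^0\right\}
\]
satisfies the following.
\begin{itemize}
\item[(i)] If $-\eps_1\le\theta\le(\omega_c-\eta)/n$, then $c\le n(1+n|\theta|)\,\mathcal V_n(\theta)\le C$.
\item[(ii)] If $(\omega_c+\eta)/n\le\theta\le\eps_1$, then $\mathcal V_n(\theta)\ge c$.
\end{itemize}
\end{theorem}

For the inward $2$-star and for the reciprocal edge, $\omega_c=2/\Delta^2$. The next theorem gives exact constants for any $r$ when $\theta\to0$, at any speed.

\begin{theorem}\label{constants}
Let $\beta^0$ be on the curve, fix $\tau\in\mathbb R^r$, and put $P=\sum_j\tau_jP_{H_j}$. As $n\to\infty$, let $\beta\to\beta^0$ and $\theta=\eps\tau$, where $0\le\eps\to0$ and $n\eps\to\omega\in[0,\infty]$. Suppose that $\E_ne\to x_1^*+a\Delta$ with $0<a<1$. Let $g=\mathcal S+\omega P$ if $\omega<\infty$, and $g=P$ if $\omega=\infty$. Let $\mathcal C\subset[0,1]$ be the set where $g$ meets the tangent at $a$ to its least concave majorant.
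\begin{itemize}
\item[(i)] If $\mathcal C=\{a\}$ and $g''(a)<0$, then
\[
\partial_{\beta_1}^2\psi_n\sim\Delta^2\left(\frac1{na(1-a)}-\eps P''(a)\right)^{-1}.
\]
Each derivative taken in $\beta_2$ instead of $\beta_1$ replaces one factor $\Delta$ by $(x_2^*)^p-(x_1^*)^p$.
\item[(ii)] If $a\notin\mathcal C$, then $\liminf\Var_n(e)>0$. If moreover $\mathcal C=\{a_-,a_+\}$, then $\Var_n(e)\to\Delta^2(a-a_-)(a_+-a)$.
\end{itemize}
\end{theorem}

Every $a\in(0,1)$ is reached by a shift of $\beta_1$ of size $O(\eps+1/n)$; see~\eqref{sweep}. If $P''<0$ on $[0,1]$ and $\eps=n^{-\gamma}$ with $0<\gamma<1$, part (i) gives $\Var_n(e)\sim\Delta^2|P''(a)|^{-1}n^{\gamma-2}$.

The critical point also moves with $\theta$. Put $L(u)=\ell(u)+D\Phi_0(\theta,\varphi(x))\varphi(u)$ and require
\begin{equation}\label{cusp}
L'(x)=L''(x)=L'''(x)=0 .
\end{equation}
At $\theta=0$ and $(x,\beta)=(x^c,\beta^c)$, the Jacobian in $(\beta_1,\beta_2,x)$ is triangular with diagonal $1$, $p(p-1)(x^c)^{p-2}$, $-24c_4$. Hence~\eqref{cusp} defines analytic continuations $x^c(\theta)$ and $\beta^c(\theta)$. For $\tau\in\mathbb R^r$, put
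\[
J=\sum_{j=1}^r\tau_j\,(x^c)^{|E(H_j)|-2}\Big(|E(H_j)|^2-\sum_{v\in V(H_j)}o(v)^2\Big),\qquad
\chi=\frac{\Gamma(\frac34)}{\Gamma(\frac14)}\,\frac{2\sqrt6\,(p-1)}{p^{5/2}} .
\]

\begin{theorem}\label{critical}
Let $\theta=\eps\tau$, where $0\le\eps\to0$ and $\sqrt n\,\eps\to\omega\in[0,\infty]$.
\begin{itemize}
\item[(i)] Suppose that $\omega<\infty$ and $\omega J\chi<1$, or that $\omega=\infty$ and $J<0$. Then at $\beta=\beta^c(\theta)$,
\[
\partial_{\beta_1}^2\psi_n\sim\left(\frac1{\chi\sqrt n}-\eps J\right)^{-1}.
\]
Each derivative taken in $\beta_2$ instead of $\beta_1$ contributes a factor $p(x^c)^{p-1}$.
\item[(ii)] Suppose that $\omega<\infty$ and $\omega J\chi>1$. Then there are $h_n\to0$ such that, at $\beta=\beta^c(\theta)+(h_nn^{-3/4},0)$,
\[
\liminf n^{-3/2}\,\partial_{\beta_1}^2\psi_n>0 .
\]
\end{itemize}
\end{theorem}

Taking $\eps=0$ gives the critical cases of \cite[Theorems 4--6]{AZ}. We do not treat $\omega J\chi=1$, or $\omega=\infty$ with $J\ge0$, and we do not claim a formula that is uniform in a full neighborhood of $(\beta^c,0)$.

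\section{Key Estimates}\label{estimates}

The first two estimates yield Theorem~\ref{reduction}. For a set $B$ of matrix entries write $X^B=\prod_{f\in B}X_f$. For $S=\sum_{|B|\le b}c_BX^B$ with complex coefficients, let $\|S\|=\max_f\sum_{B\ni f}|c_B|$.

\begin{proposition}\label{zerofree}
If $\|S\|\le1/(25b)$, then for all $n$ and $d$,
\[
\Ed e^S\ne0,\qquad |\log\Ed e^S|\le2\sum_B|c_B| ,
\]
where the logarithm is continued from $S=0$.
\end{proposition}

The \emph{weight} of the monomial $m_{j_1}\cdots m_{j_l}$ is $j_1+\dots+j_l$. Put $Q_q(z)=\prod_{j=1}^q(1-jz)^q$.

\begin{proposition}\label{interpolation}
Let $q\ge1$. Suppose that $Q_q(z)R(z,\m)$ is a Laurent polynomial in $z$ with top degree at most $C_0q^2$, whose coefficients are real polynomials in $\m$ of weight at most $q$. Let $R_j(\m)$ be the coefficient of $z^j$ in the Laurent series of $R$ at $0$. Let $g(n,d)$ be numbers with $|g(n,d)|\le M$ for all $n,d$, and $g(n,d)=R(1/n,\bar\varphi)$ for $n>q$. Then for all $n,d$ and all $N,j\ge0$,
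\[
\Big|g(n,d)-\sum_{0\le i<N}n^{-i}R_i(\bar\varphi)\Big|\le C_Nq^{8N}Mn^{-N},\qquad
\sup_{\|\m\|\le2}|R_j(\m)|\le C_j'C^qM .
\]
Here $C$ is absolute, and $C_N,C_j'$ depend only on their index and on $C_0$.
\end{proposition}

The remaining estimates concern the sum over out-degrees. Sums over $u$ are restricted to $n^{-1}\mathbb Z$, and $\beta$ stays in a bounded set.

\begin{proposition}\label{rows}
\textup{(i)} If $\ell\le\max\ell-\delta$ outside a set $I\subset[0,1]$, then for $n\ge2$,
\[
\mathbb P_n(u_i\notin I\text{ for some }i)\le n^Ce^{-n(\delta-b|\theta|)} .
\]
\textup{(ii)} Let $I\subset(0,1)$ be a compact interval, and let $V$ range over a bounded subset of $C^5(I)$. Suppose that $L=\ell+V$ satisfies $L''\le-c$ on $I$, and is maximal on $I$ at a point $x$ at distance at least $c$ from the endpoints. Put $\kappa=|L''(x)|$. Then, uniformly,
\[
\sum_{u\in I}w(u)e^{nV(u)}=\frac{e^{nL(x)}}{\sqrt{x(1-x)\kappa}}\left(1+\frac\gamma n+O(n^{-3/2})\right).
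\]
Under the law proportional to the summands, $y=u-x$ satisfies
\[
\E y=\frac{\gamma'}n+O(n^{-3/2}),\qquad \E y^2=\frac1{n\kappa}+O(n^{-3/2}),\qquad \E e^{c'ny^2}\le2
\]
for some $c'>0$. Here $\gamma,\gamma'$ are fixed polynomials in $1/x$, $1/(1-x)$, $1/\kappa$, $L'''(x)$ and $L^{(4)}(x)$.
\end{proposition}

\begin{proposition}\label{subgaussian}
Let $\zeta_1,\dots,\zeta_k$, $k\le n$, be independent real vectors in $\mathcal H$. Suppose that the $j$th coordinate of $\zeta_i$ is at most $j^2W_i$ in absolute value, where $\E e^{cnW_i^2}\le2$. Then
\[
\E\exp\Big(c'\Big\|\sum_i(\zeta_i-\E\zeta_i)\Big\|^2\Big)\le2 ,
\]
where $c'>0$ depends only on $c$.
\end{proposition}

Let $Y_\infty$ have density proportional to $e^{-c_4y^4}$. Its variance is $\chi$. Put $\Lambda(h)=\log\E e^{hY_\infty}$. Call a sequence of laws \emph{quartic} if the $n$th is carried by the points of a grid of mesh $n^{-3/4}$ in $[-r_n,r_n]$, where $r_n\to\infty$, with weights proportional to $\exp(-c_4y^4+o(1)(1+y^4))$. The $o(1)$ must be uniform in $y$.

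\begin{proposition}\label{quartic}
Let $Y$ follow a quartic sequence of laws.
\begin{itemize}
\item[(i)] $Y$ converges in law to $Y_\infty$, and $\E e^{cY^4}\le2$ for some $c>0$ and all large $n$.
\item[(ii)] $\E e^{h(Y-\E Y)}\le e^{(\chi+o(1))h^2/2}$, uniformly in $h\in\mathbb R$.
\item[(iii)] If the laws tilted by $e^{h_nY}$ have means tending to $0$, then $h_n\to0$.
\end{itemize}
\end{proposition}

\section{Proofs}\label{proofs}

We begin with the estimates of Section~\ref{estimates}.

\begin{proof}[Proof of Proposition~\ref{zerofree}]
Put $\eta=1/(25b)$ and $\kappa=1/(2b)$. Then $(1+\kappa)^b\le2$ and $(e^{4\eta}-1)(1+\kappa)^2\le\kappa$. A \emph{face} $\Omega$ is a nonempty set obtained from the matrices with row sums $d$ by prescribing some entries. The other entries are \emph{free}. Let $z_\Omega(S)$ be the average of $e^S$ over $\Omega$. We prove by induction on the number of free entries that, whenever $\|S\|\le\eta$,
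\begin{equation}\label{induction}
z_\Omega(S)\ne0,\qquad |z_{\Omega'}(S)/z_\Omega(S)-1|\le\kappa
\end{equation}
for every face $\Omega'$ obtained from $\Omega$ by prescribing one more entry. This is trivial when no entry is free.

Assume~\eqref{induction} for faces with at most $N$ free entries. On such a face, prescribing the entries of $B$ one at a time shows that the average of $X^Be^S$ has modulus at most $2|z_\Omega(S)|$. Integrating the logarithmic derivative along a segment, we get
\begin{equation}\label{segment}
z_\Omega(S')=e^\zeta z_\Omega(S''),\qquad |\zeta|\le2\sum_B|c_B'-c_B''|,
\end{equation}
whenever $\|S'\|,\|S''\|\le\eta$.

Let $\Omega$ have $N+1$ free entries, and let $g$ be one of them. If $X_g$ is constant on $\Omega$, prescribing it changes nothing and we are done. Otherwise let $\Omega^0,\Omega^1$ be the faces with $X_g=0,1$. For each other free entry $f$ in the row of $g$, let $\Omega_f^{10}$ and $\Omega_f^{01}$ be the faces with $(X_g,X_f)=(1,0)$ and $(0,1)$. The number of free ones in this row is fixed. So, by symmetry and double counting, $z_{\Omega^1}$ is the average over $f$ of $z_{\Omega_f^{10}}$, and $z_{\Omega^0}$ is the average over $f$ of $z_{\Omega_f^{01}}$.

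Let $S'$ and $S''$ arise from $S$ by substituting $(1,0)$ and $(0,1)$ for $(X_g,X_f)$. Both have norm at most $\eta$, and their coefficients differ by at most $2\eta$ in total. Exchanging the two entries maps $\Omega_f^{10}$ onto $\Omega_f^{01}$, so
\[
z_{\Omega_f^{10}}(S)=z_{\Omega_f^{01}}(S'),\qquad z_{\Omega_f^{01}}(S)=z_{\Omega_f^{01}}(S'').
\]
By~\eqref{segment}, and~\eqref{induction} for $\Omega^0$,
\[
|z_{\Omega^1}-z_{\Omega^0}|\le(e^{4\eta}-1)(1+\kappa)|z_{\Omega^0}|\le\frac\kappa{1+\kappa}|z_{\Omega^0}| .
\]
Since $z_\Omega$ is a convex combination of $z_{\Omega^0}$ and $z_{\Omega^1}$, we have $|z_\Omega|\ge|z_{\Omega^0}|/(1+\kappa)>0$, and~\eqref{induction} follows. Finally apply~\eqref{segment} with no prescribed entries and $S''=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{interpolation}]
We use two classical bounds for a polynomial $f$ of degree at most $q$. Markov's inequality states that $\sup_I|f'|\le2q^2|I|^{-1}\sup_I|f|$ on an interval $I$. Bernstein's growth inequality implies $|f(z)|\le(2|z|+1)^q\sup_{[-1,1]}|f|$ for $z\in\mathbb C$. Let $n_1=\lceil\max(16,4C_0^2)q^4\rceil$.

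\emph{Step 1: from empirical measures to all measures.}
Fix $n\ge n_1$, write $R(\mu)=R(1/n,\m(\mu))$, and let $M'=\sup_\mu|R(\mu)|$. Along a segment of measures $R$ has degree at most $q$. Hence
\[
v_\mu(x)=\frac{d}{dt}\Big|_{t=0}R\big((1-t)\mu+t\delta_x\big)
\]
is bounded by $2q^2M'$ on $[0,1]$. It is also a polynomial of degree at most $q$ in $x$, so it is $4q^4M'$-Lipschitz. On the segment $\mu_t$ from $\mu$ to $\mu'$ we have $\frac d{dt}R(\mu_t)=\int v_{\mu_t}\,d(\mu'-\mu)$. Thus $R$ is $4q^4M'$-Lipschitz for the $1$-Wasserstein distance. By rounding its $n$ quantiles, we see that every $\mu$ is within distance $2/n$ of the empirical measure of some $(d_i/n)_i$. So $M'\le M+8q^4M'/n$, which gives $M'\le2M$.

\emph{Step 2: from the points $1/n$ to an interval.}
Fix $\mu$. By Step 1, $R(z,\m(\mu))$ has no pole at $0$. So $f(z)=Q_q(z)R(z,\m(\mu))$ is a polynomial of degree at most $C_0q^2$, with $|f(1/n)|\le2M$ for $n\ge n_1$. Each point of $I=[0,1/n_1]$ is within $n_1^{-2}$ of such a point $1/n$. Markov's inequality gives
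\[
\sup_I|f|\le2M+2C_0^2q^4n_1^{-1}\sup_I|f| ,
\]
so $\sup_I|f|\le4M$. Applying it repeatedly, we get $\sup_I|f^{(j)}|\le4M(2C_0^2q^4n_1)^j$. On the disc $|z|\le2/n_1$ we have $|Q_q|\ge1/2$, so $|(1/Q_q)^{(j)}|\le2\,j!\,n_1^j$ on $I$. Therefore
\begin{equation}\label{zderiv}
\sup_{z\in I}|\partial_z^jR(z,\m(\mu))|=O(q^{8j}M),
\end{equation}
with a constant depending only on $j$ and $C_0$. For $n\ge n_1$, the first assertion is now Taylor's theorem. For $n<n_1$ it follows by bounding each term separately, using~\eqref{zderiv} at $z=0$ and $n^{-i}\le n_1^{N-i}n^{-N}$.

\emph{Step 3: from measures to a complex ball.}
Write $R_j(\m(\mu))=\int G\,d\mu^{\otimes q}$, where $G$ is obtained by replacing each monomial $m_{j_1}\cdots m_{j_l}$ by the average of $x_1^{j_1}\cdots x_l^{j_l}$ over permutations of $x_1,\dots,x_q$. Then $G$ has total degree at most $q$, and the absolute values of the coefficients have the same sum in $G$ as in $R_j$. By inclusion and exclusion,
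\[
G(x_1,\dots,x_q)=\frac1{q!}\sum_{\emptyset\ne B\subset\{1,\dots,q\}}(-1)^{q-|B|}|B|^q\,R_j\Big(\frac1{|B|}\sum_{i\in B}\varphi(x_i)\Big).
\]
So $|G|\le(2e)^qM_j$ on $[0,1]^q$, where $M_j=\sup_\mu|R_j(\m(\mu))|$.

Let $x+iy$ lie in the unit polydisc, and let $x_0=(\frac12,\dots,\frac12)$. The point $x_0+t(x-x_0)/6+t'y/4$ lies in $[0,1]^q$ for $t,t'\in[-1,1]$, and equals $x+iy$ at $(t,t')=(6,4i)$. Bernstein's inequality in $t$ and in $t'$ gives $|G|\le C^qM_j$ on the polydisc. By Cauchy's estimate, each of the at most $4^q$ coefficients of $G$ obeys the same bound.

If $\|\m\|\le2$, then $|m_i|\le4^i$, so monomials of weight at most $q$ are bounded by $4^q$. The second assertion follows from~\eqref{zderiv}, since $q^{8j}=O(2^q)$ for each $j$.
\end{proof}

For the function $S$ of~\eqref{model}, written with $X_f^2=X_f$, we have
\begin{equation}\label{Snorm}
\|S\|\le b|\theta|,\qquad \sum_B|c_B|\le n^2|\theta| .
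\end{equation}
Indeed, at most $bn^{|V(H_j)|-2}$ maps send some edge of $H_j$ to a given entry.

\begin{proof}[Proof of Proposition~\ref{rows}]
(i) Fix all rows except the $i$th. By~\eqref{Snorm}, $S$ varies by at most $nb|\theta|$ as that row varies. Also $w(u)=e^{n\ell(u)+O(\log n)}$, and $\max_uw(u)\ge n^{-C}e^{n\max\ell}$. This bounds the conditional probability of $u_i\notin I$ as required. Now sum over $i$.

(ii) On $I$, Stirling's formula gives
\[
w(u)=\frac{e^{n\ell(u)}}{\sqrt{2\pi nu(1-u)}}\left(1+\frac1{12n}\Big(1-\frac1u-\frac1{1-u}\Big)+O(n^{-2})\right).
\]
Put $t=\sqrt n\,y$, and divide the summand by $e^{nL(x)}/\sqrt{2\pi nx(1-x)}$. The quotient is at most $Ce^{-ct^2/2}$. For $|t|\le\log n$ it equals
\[
e^{-\kappa t^2/2}\left(1+n^{-1/2}p_1(t)+n^{-1}p_2(t)+O\big(n^{-3/2}(1+|t|^9)\big)\right).
\]
Here $p_1$ is an odd polynomial and $p_2$ an even one, with coefficients polynomial in the listed quantities. By Poisson summation, a Riemann sum of mesh $n^{-1/2}$ for a polynomial times $e^{-\kappa t^2/2}$ differs from the integral by less than any power of $1/n$. Summing against $1$, $t$ and $t^2$ gives the three expansions. The Gaussian upper bound gives the exponential moment.
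\end{proof}

\begin{proof}[Proof of Proposition~\ref{subgaussian}]
Let $\xi_j$ be the $j$th coordinate of the centered sum. Then $\xi_j/j^2$ is a sum of at most $n$ independent centered variables with sub-Gaussian norms $O(n^{-1/2})$. The squared norm of such a sum is at most a constant times the sum of the squared norms \cite[Section 2.6]{Ve}. So $\E\exp(c''\xi_j^2/j^4)\le2$ for all $j$. Apply Jensen's inequality to $\|\xi\|^2=\sum_jj^44^{-j}(\xi_j/j^2)^2$, with weights proportional to $j^44^{-j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{quartic}]
Part (i) follows from dominated convergence.

For (ii), we first check the known bound $\Lambda(h)\le\chi h^2/2$ (compare~\cite{EMN}). Integration by parts shows that the moments of $Y_\infty$ satisfy $M_{2k+4}=(2k+1)M_{2k}M_4$. Also $M_4/\chi^2=\Gamma(\frac14)^2/(4\Gamma(\frac34)^2)<3$. Induction gives $M_{2k}\le(2k-1)!!\,\chi^k$, which proves the bound.

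Let $\Lambda_n(h)=\log\E e^{h(Y-\E Y)}$. By (i), $\Lambda_n''\to\Lambda''$ locally uniformly, so $\Lambda_n(h)\le\Lambda(h)+o(1)h^2$ on bounded sets. By (i) and Young's inequality, $\Lambda_n(h)\le C(1+|h|^{4/3})$, which is below $\chi h^2/2$ for large $|h|$. This proves (ii).

For (iii), the tilted mean increases with $h$. For fixed $h\ne0$ it tends to $\Lambda'(h)$, which is nonzero and has the sign of $h$.
\end{proof}

We turn to the theorems of Section~\ref{results}.

\begin{proof}[Proof of Theorem~\ref{reduction}]
By~\eqref{Snorm} and Proposition~\ref{zerofree}, $n^{-2}\log\Ed e^S$ is holomorphic and bounded by $2|\theta|$ for complex $|\theta|<1/(25b^2)$. Hence
\[
n^{-2}\log\Ed e^S=\sum_{\mathbf k\ne0}g_{\mathbf k}(n,d)\,\theta^{\mathbf k},\qquad |g_{\mathbf k}(n,d)|\le C^{|\mathbf k|},
\]
where $\mathbf k$ runs over multi-indices and $C$ is independent of $n$ and $d$. We check that Proposition~\ref{interpolation} applies to $g_{\mathbf k}$ with $q=b|\mathbf k|$.

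The number $n^2\mathbf k!\,g_{\mathbf k}$ is a joint cumulant of $|\mathbf k|$ variables of the form $n^2t(H_j,X)$. It is a linear combination of products of mixed moments, and each variable occurs once in each product. A mixed moment is a power of $n$ times the expected number of homomorphisms from a disjoint union of the $H_j$. Sorting maps by the vertices they identify, we write this number as a sum of numbers of injective homomorphisms from quotient digraphs $F$. In $F$, loops are kept and parallel edges are merged.

Under $\Ed$ the rows are independent uniform subsets of the given sizes. So for $n>q$ the expected number of injective homomorphisms from $F$ is
\[
\sum_{f\text{ injective}}\ \prod_{v\in V(F)}\ \prod_{j=0}^{o(v)-1}\frac{u_{f(v)}-jz}{1-jz},\qquad z=1/n .
\]
M\"obius inversion over partitions of $V(F)$ removes the injectivity. Each block then contributes a free sum over $i$, and $\sum_iu_i^j=z^{-1}m_j$, where $\m=\bar\varphi$.

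Each product involves at most $q$ edges in all. Its weight is therefore at most $q$, and its denominator divides $Q_q$, apart from powers of $z$. After multiplication by $Q_q$, its top degree in $z$ is at most $(2+\max_j|V(H_j)|)q^2$. Thus $g_{\mathbf k}=R_{\mathbf k}(1/n,\bar\varphi)$ with $R_{\mathbf k}$ as in Proposition~\ref{interpolation}.

Define $\Phi_j=\sum_{\mathbf k\ne0}R_{\mathbf k,j}(\m)\theta^{\mathbf k}$. For a sufficiently small $\eps_0$, independent of $j$ and $N$, the bounds of that proposition can be summed over $\mathbf k$. This gives holomorphy, the bound on $\Phi_j$, and~\eqref{expansion}. The coefficient of $\theta_j$ is $\Ed t(H_j,X)$. In it, only the term with no identified vertices survives at $z=0$, and this term is $\Pi_{H_j}$.

Finally, \eqref{degrees} has $(n+1)^n$ terms. If $\mu$ is the empirical measure of $(u_i)$, the logarithm of the corresponding term is
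\[
n^2\Big(\int\ell\,d\mu+\Phi_0(\m(\mu))\Big)+O(n\log n).
\]
Every measure is within Wasserstein distance $2/n$ of an empirical one. Moving this distance changes the bracket by $O(n^{-1}\log n)$, because $\varphi$ is Lipschitz and $\ell$ has the concave modulus of continuity $Ct\log(e/t)$. The formula for $\psi_n$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normalization}]
Take $\beta^0$ on the curve; off the curve, omit $\sigma=2$ throughout. Choose disjoint compact intervals $I_\sigma\subset(0,1)$, centered at $x_\sigma^*$, on which $\ell''<0$ at $\beta^0$. Let $\mathcal G$ be the event that every $u_i$ lies in $I_1\cup I_2$. On a small compact neighborhood $\mathcal U$, Proposition~\ref{rows}(i) gives $\mathbb P_n(\mathcal G^c)=O(e^{-cn})$. Hence
\[
Z_n=\big(1+O(e^{-cn})\big)\sum_k\binom nkZ_{n,k}.
\]
Here $Z_{n,k}$ is the part of~\eqref{degrees} with $u_i\in I_{\sigma(i)}$ for all $i$, where $\sigma(i)=2$ for $i\le k$ and $\sigma(i)=1$ otherwise. We prove that, uniformly in $0\le k\le n$ and $\lambda\in\mathcal U$,
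\begin{equation}\label{Znk}
\log Z_{n,k}=n^2F_0(a,\lambda)+nF_1(a,\lambda)+F_2(a,\lambda)+o(1),\qquad a=k/n .
\end{equation}

Take $x_\sigma,\m,V$ from~\eqref{saddle}. Put $\xi=\sum_i(\varphi(u_i)-\varphi(x_{\sigma(i)}))$, so that $\bar\varphi=\m+\xi/n$. Define $R$ by
\[
\log\Ed e^S=n^2\Phi_0(\m)+n\Phi_1(\m)+n\sum_i\big(V(u_i)-V(x_{\sigma(i)})\big)+R .
\]
The third term is $nD\Phi_0(\m)\xi$. By~\eqref{expansion} with $N=3$ and Taylor's theorem,
\begin{equation}\label{Rbound}
|R|\le C|\theta|(1+\|\xi\|^2),\qquad R=\mathcal Q(\xi)+O\big((1+\|\xi\|^3)/n\big),
\end{equation}
where
\[
\mathcal Q(\xi)=\tfrac12D^2\Phi_0(\m)(\xi,\xi)+D\Phi_1(\m)\xi+\Phi_2(\m).
\]
For small $\mathcal U$, Proposition~\ref{rows}(ii) applies to $V$ on each $I_\sigma$, with maximizer $x_\sigma$ and coefficients $\gamma_\sigma,\gamma_\sigma'$. Give the $u_i$ independently the laws described there. Then
\begin{equation}\label{beforeCLT}
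\log Z_{n,k}=n^2F_0+nF_1+\sum_\sigma a_\sigma\gamma_\sigma+\log\E e^R+O(n^{-1/2}).
\end{equation}

Consider any sequence along which $(k/n,\lambda)$ converges. Put $y_i=u_i-x_{\sigma(i)}$. Summing over the $i$ with $\sigma(i)=\sigma$, we have $\sum|y_i|^3\to0$ and $\sum y_i^2\to a_\sigma/\kappa_\sigma$ in probability. By Lyapunov's theorem, $\sum y_i$ tends in law to a Gaussian with mean $a_\sigma\gamma'_\sigma$ and variance $a_\sigma/\kappa_\sigma$. If $a_\sigma\to0$, all three sums tend to zero. Thus $\xi$ converges in law to
\[
\Xi=\sum_\sigma\left[a_\sigma\Big(\gamma_\sigma'\varphi'(x_\sigma)+\frac{\varphi''(x_\sigma)}{2\kappa_\sigma}\Big)+\sqrt{\frac{a_\sigma}{\kappa_\sigma}}\,G_\sigma\,\varphi'(x_\sigma)\right],
\]
evaluated at the limiting parameters, where $G_1,G_2$ are independent standard Gaussians.

Since $\|\E\xi\|\le C$, Proposition~\ref{subgaussian} with $W_i=|y_i|$ gives $\E e^{c\|\xi\|^2}\le C$. After shrinking $\mathcal U$, \eqref{Rbound} shows that $e^R$ is bounded in $L^2$. Therefore $\E e^R\to\E e^{\mathcal Q(\Xi)}$. Set
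\begin{equation}\label{F2}
F_2(a,\lambda)=\sum_\sigma a_\sigma\gamma_\sigma+\log\E e^{\mathcal Q(\Xi)} .
\end{equation}
To see that $F_2$ is analytic also at $a=0$ and $a=1$, write $\mathcal Q(\Xi)=\frac12z^{\mathsf T}Bz+v^{\mathsf T}z+v_0$ with $z=(\sqrt{a_\sigma}G_\sigma)_\sigma$. The coefficients $B,v,v_0$ are analytic and $O(|\theta|)$. With $\Sigma=\operatorname{diag}(a_1,a_2)$, the last term of~\eqref{F2} equals
\[
v_0-\tfrac12\log\det(1-\Sigma B)+\tfrac12v^{\mathsf T}(1-\Sigma B)^{-1}\Sigma v ,
\]
which is analytic. We have proved~\eqref{Znk} along every convergent sequence of parameters. By compactness it holds uniformly.
\end{proof}

We record three properties of the $F_j$. At $\theta=0$ all $\Phi_j$ vanish and the $x_\sigma$ do not depend on $a$, so $F_0,F_1,F_2$ are affine in $a$. Next, \eqref{saddle} makes the expression for $F_0$ stationary in $x_1,x_2$, whence
\begin{equation}\label{envelope}
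\partial_{\beta_1}F_0=\sum_\sigma a_\sigma x_\sigma,\qquad
\partial_{\beta_2}F_0=\sum_\sigma a_\sigma x_\sigma^p,\qquad
\partial_{\theta_j}F_0(a,\beta^0,0)=P_{H_j}(a).
\end{equation}
Finally, differentiating $\ell'(x_\sigma)=0$ shows that at $\theta=0$,
\begin{equation}\label{positive}
\partial_{\beta_i}\partial_{\beta_j}F_0=\sum_\sigma a_\sigma\frac{(px_\sigma^{p-1})^{i+j-2}}{|\ell''(x_\sigma)|}>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Shrink $\mathcal U$ so that~\eqref{Znk} holds on a neighborhood of it. As $T$ is bounded, conditioning on $\mathcal G$ causes only exponentially small errors. Condition also on the number $k$ of rows with $u_i\in I_2$. For fixed $h\in\mathbb R^{r+2}$, the conditional expectation of $e^{nh\cdot T}$ is $Z_{n,k}(\lambda+h/n)/Z_{n,k}(\lambda)$. By~\eqref{Znk},
\[
\log\E_n\big[e^{nh\cdot(T-\nabla F_0)}\,\big|\,k\big]=h\cdot\nabla F_1+\tfrac12h^{\mathsf T}\nabla^2F_0\,h+o(1),
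\]
uniformly, where the functions are evaluated at $(k/n,\lambda)$. Convergence of moment generating functions on $\mathbb R^{r+2}$ implies convergence of moments. Arguing again along convergent sequences of parameters, we get, uniformly,
\[
n\E_n[T\mid k]=n\nabla F_0+\nabla F_1+o(1),\qquad n^2\Cov_n(T\mid k)=\nabla^2F_0+o(1).
\]

The probability of the value $k$ is $(1+o(1))\pi_n(k)$, uniformly in $k$. This gives the formula for $\nabla\psi_n$. For independent copies $A,A'$,
\begin{equation}\label{pairs}
\Cov\big(f(A),f_1(A)\big)=\tfrac12\E\big[(f(A)-f(A'))(f_1(A)-f_1(A'))\big].
\end{equation}
So passing to $\pi_n$ changes every variance by a factor $1+o(1)$. Also, the components of $n\nabla F_0(A)$ have variance $O(\Var K)$, and those of $\nabla F_1(A)+o(1)$ have variance $O(n^{-2}\Var K)+o(1)$. The law of total covariance, the Cauchy--Schwarz inequality and polarization now give the formula for $\nabla^2\psi_n$.

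If $\beta^0$ is on the curve and $\mathcal U$ is small, \eqref{envelope} shows that the $a$-derivatives of $\partial_{\beta_1}F_0$ and $\partial_{\beta_2}F_0$ lie between positive constants. Off the curve $K=0$. In both cases the last assertion follows from~\eqref{positive} and~\eqref{pairs}.
\end{proof}

The next two proofs share some computations. Let $\beta^0$ be on the curve, let $\theta=\eps\tau$ with $\eps$ of either sign, and let $P=\sum_j\tau_jP_{H_j}$. Subtracting from each $F_j$ its affine value at $\theta=0$, and using~\eqref{envelope}, we obtain
\begin{equation}\label{pilaw}
\begin{gathered}
\pi_n(k)\propto\binom nk\exp\left[hk+n^2\eps P_n(k/n)\right],\\
\|P_n-P\|_{C^2[0,1]}=O(|\eps|+|\beta-\beta^0|+1/n).
\end{gathered}
\end{equation}
Here $h=n(\max_{I_2}\ell-\max_{I_1}\ell)+O(1)$. For $0<k<n$, the second difference of $\log\pi_n$ is
\begin{equation}\label{second}
\mathcal D_k=-\log\Big(1+\frac1k\Big)-\log\Big(1+\frac1{n-k}\Big)+\eps P_n''(y)
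\end{equation}
for some $y$ with $|y-k/n|\le1/n$.

The first difference is $\log\frac{n-k}{k+1}+h+O(n|\eps|)$. The function $\max_{I_2}\ell-\max_{I_1}\ell$ vanishes at $\beta^0$, and its $\beta_1$-derivative is close to $\Delta$. Comparing likelihood ratios with a binomial law, we see that for every $\delta>0$ there is $C_\delta$ such that, for $\beta_2=\beta_2^0$ and $|\eps|+1/n$ small,
\begin{equation}\label{sweep}
\begin{aligned}
\E_{\pi_n}A&<\delta&&\text{at }\beta_1=\beta_1^0-C_\delta(|\eps|+1/n),\\
\E_{\pi_n}A&>1-\delta&&\text{at }\beta_1=\beta_1^0+C_\delta(|\eps|+1/n).
\end{aligned}
\end{equation}
By continuity, every value in $[\delta,1-\delta]$ is taken in between.

\begin{proof}[Proof of Theorem~\ref{threshold}]
Take $\tau=1$ and $\eps=\theta$. We choose $\rho$ small in terms of $\eta$, and then $\eps_1$ small and $n_0$ large. In particular $P_n$ is as close to $P$ as we need, and the points in~\eqref{sweep} are within $\rho$ of $\beta_1^0$.

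(i) Put $y_k=(k+1)/(n+2)$. The sum of the two logarithms in~\eqref{second} is at least
\[
\frac1{k+1}+\frac1{n-k+1}=\frac1{(n+2)y_k(1-y_k)}\ge\frac{\omega_cP''(y_k)}{n+2}.
\]
Since $P''$ is positive and continuous, it follows that $\mathcal D_k\le-\kappa$ for all $k$, where $\kappa=c(|\theta|+1/n)\le1$. Let $k_0$ be a mode of $\pi_n$. Then $\pi_n(k_0\pm j)e^{\kappa j(j-1)/2}$ is nonincreasing in $j\ge0$. On either side of $k_0$, the conditional law of $|K-k_0|$ is therefore stochastically dominated by the law proportional to $e^{-\kappa j(j-1)/2}$. So $\Var K\le C/\kappa$, and Theorem~\ref{main} gives the upper bound.

By~\eqref{sweep}, \eqref{envelope} and Theorem~\ref{main}, $\E_ne$ increases by at least $\Delta/2$ over a $\beta_1$-interval of length $C(|\theta|+1/n)$. Its derivative is $n^2\Var_n(e)$. The mean value theorem gives the lower bound.

(ii) Let $a_0\in(0,1)$ maximize $a(1-a)P''(a)$. By~\eqref{second}, there is $\delta>0$ such that $\mathcal D_k\ge c/n$ when $|k/n-a_0|\le3\delta$. For $|k/n-a_0|\le\delta$ and $j=\lfloor\delta n\rfloor$, this gives
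\[
\pi_n(k)^2\le e^{-cj^2/n}\,\pi_n(k-j)\pi_n(k+j)\le e^{-c'n}.
\]
Choose $\beta_1$ with $\E_{\pi_n}A=a_0$. Then $\Var A\ge\delta^2/2$, and Theorem~\ref{main} gives $\Var_n(e)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{constants}]
By~\eqref{envelope}, $\partial_{\beta_1}F_0(y,\lambda)\to x_1^*+y\Delta$ in $C^1[0,1]$. Theorem~\ref{main} and~\eqref{pairs} give
\begin{equation}\label{toK}
\E_{\pi_n}A\to a,\qquad \partial_{\beta_1}^2\psi_n=(\Delta^2+o(1))\Var K+O(1).
\end{equation}
The same holds for derivatives in $\beta_2$, with the stated change of $\Delta$.

Let $N=n$ if $\omega<\infty$, and $N=n^2\eps$ otherwise. By~\eqref{pilaw}, there are real numbers $h_n$ such that, uniformly in $k$,
\[
\pi_n(k)\propto\exp\left[N\big(g(k/n)+h_nk/n+o(1)\big)\right].
\]
The $h_n$ are bounded, since otherwise $A$ would tend to $0$ or $1$ along a subsequence. Pass to a subsequence with $h_n\to h$. Then $A$ lies in any given neighborhood of the set of maximizers of $g(y)+hy$, except with probability $O(e^{-cN})$. So $a$ is in the convex hull of this set, and the line of slope $-h$ that touches $g$ from above supports the concave majorant at $a$.

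This supporting line is unique. Indeed, either the majorant is affine near $a$, or it touches the differentiable function $g$ at $a$. Hence the set of maximizers is $\mathcal C$ for every subsequence. Part (ii) follows from~\eqref{toK}.

For (i), put
\[
\varsigma^{-2}=\frac1{na(1-a)}-\eps P''(a).
\]
Since $g''(a)<0$, this is comparable to $\eps+1/n$. Thus $\varsigma\to\infty$ and $\varsigma=O(\sqrt n)$. A mode $k_0$ of $\pi_n$ satisfies $k_0/n\to a$. By~\eqref{second}, $\mathcal D_k\sim-\varsigma^{-2}$ whenever $k/n\to a$, and the first differences at $k_0$ are $O(\varsigma^{-2})$. Therefore
\[
\pi_n(k_0+j)/\pi_n(k_0)=e^{-j^2/(2\varsigma^2)+o(1)}\qquad\text{for }j=O(\varsigma).
\]
For a small fixed $\delta$ and $|j|\le\delta n$, the ratio is at most $e^{-|j|(|j|-1)/(4\varsigma^2)}$. The remaining $j$ have total probability $O(e^{-cn})$. Dominated convergence gives $\Var K\sim\varsigma^2$, and~\eqref{toK} completes the proof.
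\end{proof}

\begin{proof}[Proof of Theorem~\ref{critical}]
Write $x=x^c(\theta)$, $\omega_n=\sqrt n\,\eps$ and $Y=n^{1/4}(u-x)$. The functions $\ell$, $L$ and $w$ are taken at $\beta^c(\theta)$.

\emph{Step 1: localization.}
Let $\delta_n=(\eps+n^{-1/2})^{1/5}$ and $I=[x-\delta_n,x+\delta_n]$. By~\eqref{flat}, \eqref{cusp} and the uniqueness of the maximizer at $\beta^c$, we have $L(u)\le L(x)-c(u-x)^4$ on $[0,1]$ for large $n$. Also $L-\ell=O(\eps)$ and $\eps+n^{-3/4}=o(\delta_n^4)$. By Proposition~\ref{rows}(i), all $u_i$ lie in $I$ except with probability $O(e^{-cn^{3/5}})$. This remains true if $\beta_1$ is shifted by at most $n^{-3/4}$. We condition on this event.

Put $\Psi=\Phi_0+\Phi_1/n+\Phi_2/n^2$. By~\eqref{expansion}, the law of $(u_i)$ is proportional to $\prod_iw(u_i)\,e^{n^2\Psi(\bar\varphi)}$, up to a uniform factor $1+O(1/n)$. That factor changes variances only by a factor $1+O(1/n)$, and we drop it.

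For $\m,\m'$ in the convex hull of $\varphi(I)$, let
\[
\mathcal R(\m,\m')=\Psi(\m')-\Psi(\m)-D\Psi(\m)(\m'-\m).
\]
On this hull, $D^2\Psi=\eps\big(\sum_j\tau_jD^2\Pi_{H_j}(\varphi(x^c))+o(1)\big)$. The value of the sum at $(\varphi'(x^c),\varphi'(x^c))$ is $J$. Hence, whenever $\m'-\m=U\varphi'(x)+\zeta$ with $U$ real,
\begin{equation}\label{soft}
\left|\mathcal R(\m,\m')-\tfrac12\eps JU^2\right|\le\eta_n(\eps U^2+\|\zeta\|^2),
\end{equation}
for a deterministic sequence $\eta_n\to0$. For the cross term we used $2\eps|U|\|\zeta\|\le\sqrt\eps\,(\eps U^2+\|\zeta\|^2)$.

Let $\nu_0$ be the law on $I$ proportional to $w(u)\exp[nD\Psi(\varphi(x))\varphi(u)]$. By Stirling's formula its weights are proportional to $(1+o(1))e^{nL(u)}$. So by~\eqref{cusp}, $Y$ is quartic under $\nu_0$. For any law $\nu$ on $I$, write $M_j=\nu(Y^j)$. Taylor's theorem for $\varphi$ and~\eqref{soft} give
\begin{equation}\label{meanfield}
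n\mathcal R(\varphi(x),\m(\nu))=\tfrac12\omega_nJM_1^2+o(1)\,(\omega_nM_1^2+M_2^2),
\end{equation}
uniformly in $\nu$.

\emph{Step 2: a self-consistent law, under the hypothesis of \textup{(i)}.}
Let $\nu$ maximize
\[
\mathcal F(\nu)=n\mathcal R(\varphi(x),\m(\nu))-\KL(\nu)
\]
over laws on the finite set $I\cap n^{-1}\mathbb Z$, where $\KL$ is relative entropy with respect to $\nu_0$. Put $\m=\m(\nu)$. The maximizer has full support, and stationarity gives
\begin{equation}\label{selfcons}
\nu(u)\propto w(u)\exp[nD\Psi(\m)\varphi(u)].
\end{equation}
We claim that $Y$ is quartic under $\nu$.

By Proposition~\ref{quartic}(iii), the exponential tilt of $\nu_0$ with $M_1=0$ has parameter $o(1)$. Using it as a competitor in~\eqref{meanfield}, we get $\mathcal F(\nu)\ge-o(1)$. Next apply the inequality $\KL(\nu)\ge\nu(f)-\log\nu_0(e^f)$ to $f=cY^4$, and to $f=hY$ with the best $h$. By Proposition~\ref{quartic},
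\[
M_2^2\le C(1+\KL(\nu)),\qquad M_1^2\le(2\chi+o(1))\KL(\nu)+o(1).
\]
Together with~\eqref{meanfield}, this yields
\[
(1-o(1))\KL(\nu)\le\tfrac12(J+o(1))\,\omega_nM_1^2+o(1).
\]
If $\omega<\infty$, the right side is at most $(\max(\omega J\chi,0)+o(1))\KL(\nu)+o(1)$. If $\omega=\infty$, then $J<0$. In either case
\[
\KL(\nu)\to0,\qquad M_1\to0,\qquad \omega_nM_1^2\to0,\qquad M_2=O(1).
\]

It follows that $\|\m-\varphi(x)\|\le C(n^{-1/4}|M_1|+n^{-1/2})$. By~\eqref{selfcons}, $\log(\nu/\nu_0)$ differs from an affine function of $Y$ by at most
\[
C\eps\sqrt n\,\|\m-\varphi(x)\|\,Y^2\le C\big(\sqrt{\eps\omega_n}\,|M_1|+\eps\big)Y^2=o(1)Y^2 .
\]
So $\nu$ is an exponential tilt of a quartic sequence. Since $M_1\to0$, Proposition~\ref{quartic}(iii) proves the claim.

\emph{Step 3: proof of \textup{(i)}.}
Let $\E$ refer to independent $u_i$ with law $\nu$. Put
\[
\begin{gathered}
\mathbf r(u)=\varphi(u)-\varphi(x)-(u-x)\varphi'(x),\\
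U=\sum_i(u_i-\E u_i),\qquad \zeta=\sum_i\big(\mathbf r(u_i)-\E\mathbf r(u_i)\big).
\end{gathered}
\]
Then $n(\bar\varphi-\m)=U\varphi'(x)+\zeta$. By~\eqref{selfcons} and~\eqref{soft}, the law of the model has density proportional to $e^R$ with respect to $\nu^{\otimes n}$, where $R=n^2\mathcal R(\m,\bar\varphi)$ and
\begin{equation}\label{Rcrit}
\left|R-\tfrac12\eps JU^2\right|\le\eta_n(\eps U^2+\|\zeta\|^2).
\end{equation}
Proposition~\ref{subgaussian} with $W_i=(u_i-x)^2$ gives $\E e^{c\|\zeta\|^2}\le2$. The same bound holds for sums over any subset of the indices.

Up to additive constants, $ne=U$ and $ns=px^{p-1}U+\zeta_p$, where $\zeta_p$ is the $p$th coordinate of $\zeta$. The variance asserted in (i) tends to infinity. It therefore suffices to show that, under the model, $\Var U$ has this asymptotic value and $\|\zeta\|^2$ has bounded mean.

Suppose first that $\omega<\infty$. Under $\nu^{\otimes n}$, $W=n^{-1/4}U$ tends in law to $N(0,\chi)$, and $R-\frac12\omega JW^2\to0$ in probability. Proposition~\ref{quartic}(ii) gives $\E e^{hW}\le e^{(\chi+o(1))h^2/2}$ for all $h$. Integrating over a Gaussian $h$, we see that $\E e^{\kappa W^2/2}$ is bounded for each $\kappa<1/\chi$. By~\eqref{Rcrit} and H\"older's inequality, $(1+W^2+\|\zeta\|^2)e^R$ is bounded in $L^{1+c}$ for some $c>0$. So under the model $\Var W\to(\chi^{-1}-\omega J)^{-1}$, and $\|\zeta\|^2$ has bounded mean.

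Suppose next that $\omega=\infty$ and $J<0$. Put $W=\sqrt\eps\,U$ and $\varsigma^2=\E W^2\sim\chi\omega_n$. Then $\varsigma\to\infty$ and $\varsigma=o(\sqrt n)$. By the Berry--Esseen theorem, the distribution function of $W$ is within $O(n^{-1/2})$ of that of $N(0,\varsigma^2)$. Integrating by parts, we get for every smooth $f$ with $f,f'\in L^1(\mathbb R)$,
\begin{equation}\label{BE}
\varsigma\,\E f(W)\to\frac1{\sqrt{2\pi}}\int f,\qquad \sup_y\varsigma\,|\E f(y+W)|\le C_f .
\end{equation}
The second bound also holds for the part of $W$ coming from either half of the indices.

Split $\zeta=\zeta'+\zeta''$ according to these halves. We have $e^{c'\|\zeta\|^2}\le e^{4c'\|\zeta'\|^2}+e^{4c'\|\zeta''\|^2}$. In each term, integrate first over the half of the variables on which that term does not depend. For small $c'>0$ this gives
\begin{equation}\label{split}
\varsigma\,\E\exp\left(\tfrac14JW^2+c'\|\zeta\|^2\right)\le C .
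\end{equation}
For $t\ge0$ and $0\le\eta\le1$ we have $e^{\eta t}-1\le\sqrt\eta\,e^{\sqrt\eta\,t}$. So for large $n$, \eqref{Rcrit} implies
\[
\begin{aligned}
(1+W^2)\big|e^R-e^{JW^2/2}\big|&\le C\sqrt{\eta_n}\,e^{JW^2/4+c'\|\zeta\|^2},\\
\|\zeta\|^2e^R&\le C\,e^{JW^2/4+c'\|\zeta\|^2}.
\end{aligned}
\]
By~\eqref{BE} and~\eqref{split}, $\varsigma\,\E[\|\zeta\|^2e^R]$ is bounded, and
\[
\varsigma\,\E[W^je^R]\to\frac1{\sqrt{2\pi}}\int y^je^{Jy^2/2}\,dy,\qquad j=0,1,2.
\]
Thus under the model $\|\zeta\|^2$ has bounded mean and $\Var U\sim1/(\eps|J|)$. This proves (i).

\emph{Step 4: proof of \textup{(ii)}.}
Shift $\beta_1$ by $h_nn^{-3/4}$, where $|h_n|\le1$ and $h_n\to h$. Let $\bar Y=n^{-1}\sum_iY_i$. Apply~\eqref{meanfield} to the empirical measure. It shows that the law of the model has density proportional to
\[
\exp\Big[n\big(h\bar Y+\tfrac12\omega J\bar Y^2\big)+o(1)\sum_i(1+Y_i^4)\Big]
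\]
with respect to $\nu_0^{\otimes n}$, with a uniform $o(1)$. For an upper or a lower bound, the error term can be absorbed into $\nu_0$. This costs a factor $e^{o(n)}$ and leaves a quartic sequence.

Under products of quartic laws, the G\"artner--Ellis theorem gives a large deviation principle for $\bar Y$ with speed $n$ and rate $\Lambda^*$, the Legendre transform of $\Lambda$. Jensen's inequality gives $\E e^{cn\bar Y^4}\le2^n$, so the moment condition of Varadhan's lemma holds; see \cite[Theorems 2.3.6 and 4.3.1]{DZ}. Hence under the model $\bar Y$ concentrates on the maximizers of
\[
hy+\tfrac12\omega Jy^2-\Lambda^*(y).
\]
The function $\Lambda^*$ is even, with second derivative $1/\chi<\omega J$ at $0$. So $0$ is never a maximizer, and for $h\ne0$ every maximizer has the sign of $h$.

By continuity, for large $n$ we may choose $h_n\in[-1,1]$ so that $\bar Y>0$ with probability $\frac12$. Every limit point of $h_n$ must then be $0$. With probability tending to one, $\bar Y$ avoids a fixed neighborhood of $0$, so $\liminf\Var\bar Y>0$. Since $n^2\Var_n(e)=n^{3/2}\Var\bar Y$, this proves (ii).
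\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} D. Aristoff and L. Zhu, On the phase transition curve in a directed exponential random graph model, \emph{Adv. Appl. Probab.} 50 (2018); arXiv:1404.6514. Statement numbers refer to the arXiv version of October 2017.

\bibitem{Ba} A. Barvinok, Computing the partition function of a polynomial on the Boolean cube, arXiv:1503.07463.

\bibitem{BS} A. Barvinok and P. Sober\'on, Computing the partition function for graph homomorphisms with multiplicities, \emph{J. Combin. Theory Ser. A} 137 (2016).

\bibitem{Bo} E. Bolthausen, Laplace approximations for sums of independent random vectors, \emph{Probab. Theory Related Fields} 72 (1986).

\bibitem{CDe} S. Chatterjee and A. Dembo, Nonlinear large deviations, \emph{Adv. Math.} 299 (2016).

\bibitem{CD} S. Chatterjee and P. Diaconis, Estimating and understanding exponential random graph models, \emph{Ann. Statist.} 41 (2013).

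\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, A new approach to strong convergence, arXiv:2405.16026.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{El} R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, \emph{Geom. Funct. Anal.} 28 (2018).

\bibitem{EMN} R. S. Ellis, J. L. Monroe and C. M. Newman, The GHS and other correlation inequalities for a class of even ferromagnets, \emph{Comm. Math. Phys.} 46 (1976).

\bibitem{EN} R. S. Ellis and C. M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978).

\bibitem{FLSZ} X. Fang, S.-H. Liu, Q.-M. Shao and Y.-K. Zhao, Normal approximation for exponential random graphs, arXiv:2404.01666.

\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu, Critical fluctuations in the edge--triangle exponential random graph models, arXiv:2610.41781.

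\bibitem{MZ} J.-S. Miao and Y.-K. Zhao, Quantitative non-Gaussian and Gaussian approximation for exponential random graphs in the single-phase critical regime, arXiv:2611.05318.

\bibitem{MW} Satyaki Mukherjee and V. Winstein, Approximate FKG inequalities for phase-bound spin systems, with applications to central limit theorems for exponential random graphs, arXiv:2601.07169.

\bibitem{MX} Sumit Mukherjee and Y. Xu, Statistics of the two star ERGM, \emph{Bernoulli} 29 (2023).

\bibitem{RY} C. Radin and M. Yin, Phase transitions in exponential random graphs, \emph{Ann. Appl. Probab.} 23 (2013).

\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Wi} V. Winstein, Quantitative central limit theorems for exponential random graphs, arXiv:2507.10531.

\bibitem{YZ} M. Yin and L. Zhu, Reciprocity in directed networks, \emph{Physica A} 447 (2016); arXiv:1412.2187.

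\end{thebibliography}

\end{document}
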